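# Sharp Last-Iterate Rates of Distributed ADMM without Local Strong Convexity or Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Charalambous run the Alternating Direction Method of Multipliers (ADMM) over a digraph by computing every average exactly. They state an approximately R-linear rate under two unusually weak hypotheses: the local costs are convex and continuously differentiable, and only their sum is strongly convex. We ask what rate these hypotheses actually give. For every penalty, the $k$th iterate has distance $o(k^{-1/2})$ from the solution and cost error $o(1/k)$, and neither exponent can be improved. More generally, for $\nu$-Hölder subgradients with $0\le\nu<1$, we determine the worst-case residual, distance and cost error after an initial transient. The bounds match up to constants depending only on $\nu$, for all penalties above the modulus of strong convexity. With the best constant penalty, the worst-case cost error has order $k^{-\frac{(1+\nu)(3+\nu)}{2(1-\nu)}}(\log k)^{\frac{1+\nu}{1-\nu}}$. For nonsmooth costs this is $k^{-3/2}\log k$, whereas strongly convex local costs give $O(k^{-2}\log k)$. Thus dropping local strong convexity has a polynomial price. Averaging recent iterates removes this price without extra communication.

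## I. Introduction

### A. Motivation

The algorithms D-ADMM-FTERC and FD-ADMM-FTDT of Jiang and Charalambous [1] perform the averaging step of consensus ADMM [2] by a finite-time exact protocol. Once that protocol has been set up, each ADMM step takes a fixed number of communication rounds. The remaining issue is the number of steps.

Theorem 3 of [1] addresses this issue under continuous differentiability of the local costs and strong convexity of their sum. Both relaxations of the usual hypotheses matter in applications. A node with few data points seldom has a strongly convex cost, and losses such as $|t|^{1+\nu}$ have no Lipschitz gradient. However, the proof takes the linear convergence of the auxiliary variables from [3], whose hypotheses are stronger. This leaves a natural question: *how fast do the iterates converge under the weak hypotheses, and what is lost because no individual node has a strongly convex cost?*

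### B. Related Work

One line of work proves linear convergence. It assumes strong convexity of a block together with Lipschitz gradients [3]–[6], second-order smoothness at the solution [7], or an error bound involving both primal and dual variables [8], [9]. We show that linear convergence fails in our setting.

A second line gives sublinear rates. For general convex problems, the residual is monotone and is $O(k^{-1/2})$ [10]. Davis and Yin [11] proved sharp $o(k^{-1/2})$ bounds for the residual and the cost error of the last iterate. For a strongly convex sum, this gives distance $o(k^{-1/4})$, the best earlier guarantee that we know of in our setting. When one block is strongly convex, Davis and Yin [12] obtain squared distance $o(1/k)$ for the best iterate, and faster last-iterate rates for restricted penalties. Liu and Hu [13] give sharp last-iterate bounds when one term is smooth. In our problem neither block need be strongly convex or smooth.

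Growth conditions have also been exploited by changing the method through averaging, restarts or increasing penalties [14], [15]. In particular, [14] reaches accuracy $\epsilon$ in $\tilde O(\epsilon^{-1/2})$ steps under quadratic growth. Our subject is the last iterate of the unmodified method.

We borrow three ideas. Comparing an iterate with earlier iterates comes from the analysis of stochastic gradient methods [16]. Combining an ergodic bound with growth is the usual restart argument [14], [15]. One of our examples starts from the spiral of the Douglas–Rachford method on two lines [17], [11].

### C. Our Contributions

1. We prove matching upper and lower bounds for the last iterate, explicit in the penalty and the problem constants and independent of the number of nodes (Theorems 1 and 2).
2. We find the rate under the hypotheses of [1]. It doubles the exponents obtainable from [11], and the new exponents are optimal (Theorem 3).
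3. We find the order of the error under the best constant penalty, including its logarithmic factor. This separates global from local strong convexity (Theorem 4).

### D. Organization

Section II recalls the algorithm and Section III gives the assumptions. The results are stated in Section IV. Section V proves the upper bounds, Section VI constructs the matching examples, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

The Euclidean norm on $\mathbb R^p$ is $|\cdot|$. For stacked vectors $X=(x_1,\dots,x_n)\in\mathbb R^{np}$ we use
$$\langle X,Y\rangle=\frac1n\sum_{i=1}^n x_i^{\mathsf T}y_i,\qquad \|X\|^2=\langle X,X\rangle .$$
We identify $x\in\mathbb R^p$ with $(x,\dots,x)$, which preserves norms. These vectors form the consensus subspace $\mathcal C$.

Subdifferentials and conjugates on $\mathbb R^{np}$ refer to this inner product. For a closed proper convex $F$, the Fenchel–Young inequality reads $\langle h,X\rangle\le F(X)+F^*(h)$, with equality when $h\in\partial F(X)$.

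The letter $C$ denotes a positive constant that depends only on the exponent $\nu$ introduced below. Its value may change between occurrences.

### B. ADMM with Exact Averaging

Node $i$ holds a cost $f_i$. We also allow a term $f_0$ known to all nodes. It is zero in the main algorithms of [1] and an $\ell_1$ regularizer in their regression example. The objective is
$$f(x)=f_0(x)+\frac1n\sum_{i=1}^n f_i(x).$$
Put $F(X)=\frac1n\sum_{i=1}^n f_i(x_i)$. Let $g$ equal $f_0$ on $\mathcal C$ and $+\infty$ elsewhere. With penalty $\rho>0$, the iteration is
$$
\begin{aligned}
X^{k+1}&=\operatorname*{argmin}_X\ F(X)+\langle\lambda^k,X\rangle+\tfrac\rho2\|X-z^k\|^2,\\
z^{k+1}&=\operatorname*{argmin}_z\ g(z)-\langle\lambda^k,z\rangle+\tfrac\rho2\|X^{k+1}-z\|^2,\\
\lambda^{k+1}&=\lambda^k+\rho(X^{k+1}-z^{k+1}).
\end{aligned}\tag{1}
$$
The only nonlocal operation is averaging the vectors $x_i^{k+1}+\lambda_i^k/\rho$. We take this average to be exact, as in [1], so the digraph plays no further role.

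For $k\ge1$ we have $\lambda^k\in\partial g(z^k)$. Discarding one step if necessary, we assume this also for $k=0$.

## III. Problem Formulation

**Assumption 1.** The functions $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$ are convex, $f_0$ is closed, proper and convex, and $f$ is $\mu$-strongly convex with $\mu>0$.

Let $x^*$ minimize $f$. Since $F$ is finite, there is a multiplier $\lambda^*\in\partial g(x^*)$ with $-\lambda^*\in\partial F(x^*)$. Fix one and define
$$R_k=\Big\|z^k-x^*+\frac{\lambda^k-\lambda^*}{\rho}\Big\|,\qquad \delta_k=\|X^{k+1}-z^k\|,\qquad e_k=f(z^k)-f(x^*).$$
We study the residual $\delta_k$, the distance $|z^k-x^*|$ and the cost error $e_k$. The local variables satisfy $\|X^{k+1}-x^*\|\le|z^k-x^*|+\delta_k$.

**Assumption 2.** There are $\nu\in[0,1)$, $H>0$ and $L\ge0$ such that
$$|h-h'|\le\omega(|x-x'|),\qquad \omega(t):=Ht^\nu+Lt,\tag{2}$$
whenever $1\le i\le n$, $h\in\partial f_i(x)$, $h'\in\partial f_i(x')$, and $x,x'$ lie within distance $2\sqrt nR_0$ of $x^*$. We set $0^0=1$.

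Finite convex costs always satisfy Assumption 2 with $\nu=0$ and some $H$. The term $Lt$ makes it possible for (2) to hold on all of $\mathbb R^p$ when $\sum_{i\ge1} f_i$ is strongly convex.

## IV. Main Results

### A. Rates for a Given Penalty

Define
$$a=\frac1{1-\nu},\qquad T=\frac{L+\rho}{\mu},\qquad r_k=\Big(\frac H{\rho k}\Big)^a,\qquad \Delta_k=\min\Big\{\Big(\frac H{\mu k}\Big)^a,\ \sqrt k\,r_k\Big\}.$$

**Theorem 1.** *There is a constant $C$, depending only on $\nu$, with the following property. Suppose that Assumptions 1 and 2 hold, $\rho\ge\mu$, and*
$$k\ge CT\log(2+R_0/r_k).\tag{3}$$

*(a) The last iterate satisfies*
$$\delta_k\le C\Delta_k,\qquad |z^k-x^*|\le C\sqrt k\,\Delta_k,\qquad e_k\le CH\Delta_k^{1+\nu}.$$

*(b) If each of $f_1,\dots,f_n$ is $\mu$-strongly convex, then $\delta_k\le Cr_k$ and $e_k\le CHr_k^{1+\nu}$.*

*(c) Without the extra hypothesis of (b), the mean $\hat z$ of $z^{\lfloor k/2\rfloor},\dots,z^{k-1}$ satisfies $f(\hat z)-f(x^*)\le CHr_k^{1+\nu}$.*

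If $\rho<\mu$, the theorem applies with $\mu$ replaced by $\rho$.

**Theorem 2.** *Let $\nu\in[0,1)$, $H,\mu,\rho>0$, $L\ge4\mu$, $k\ge2$ and $0<\sigma\le40^{-a}\Delta_k$. There is a problem with $n=p=2$ and $f_0=0$ that satisfies Assumption 1 and satisfies (2) on all of $\mathbb R^2$, and an initial point with $R_0=\sqrt k\,\sigma$, such that*
$$\delta_k\ge\frac\sigma4,\qquad |z^k-x^*|\ge\frac{\sqrt k\,\sigma}2,\qquad e_k\ge\frac{H\sigma^{1+\nu}}{256}.$$

**Remark 1.** These examples have $R_0/r_k\le k$. Taking the largest $\sigma$ shows that all three bounds in Theorem 1(a) are sharp when $L\ge4\mu$ and $k\ge CT\log(2+k)$. The residual bounds in (a) and (b) differ by the factor $\min\{(\rho/\mu)^a,\sqrt k\}$. In particular, raising $\rho$ from $\mu$ to $\mu k^{(1-\nu)/2}$ does not improve the order of the worst case in (a), although it improves (b) polynomially.

The examples of Theorem 2 depend on $k$. The next result concerns one fixed problem and one fixed penalty.

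**Theorem 3.** *Let Assumption 1 hold and let $\rho>0$ be arbitrary.*

*(a) We have $\delta_k=O(1/k)$, $\|X^k-x^*\|=O(k^{-1/2})$ and $e_k=O(1/k)$. If $f_1,\dots,f_n$ are continuously differentiable, each $O$ can be replaced by $o$.*

*(b) Under Assumption 2, these three quantities are respectively*
$$O\big(k^{-\frac1{1-\nu}}\big),\qquad O\big(k^{-\frac{1+\nu}{2(1-\nu)}}\big),\qquad O\big(k^{-\frac{1+\nu}{1-\nu}}\big).$$

*(c) For each $\nu\in(0,1)$ there are an initial point and a problem with $n=p=2$, $f_0=0$ and continuously differentiable, strongly convex local costs satisfying (2), for which all three orders in (b) are exact for every $\rho>0$.*

**Remark 2.** Letting $\nu\downarrow0$ in (c) shows that the exponents in (a) are optimal for continuously differentiable costs. It also shows that the assumptions listed in [1, Theorem 3] do not imply linear convergence. The abstract of [1] speaks of a smooth objective. If this is read as requiring Lipschitz gradients, linear convergence does hold, as follows by letting $H\downarrow0$ in Proposition 1 below.

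### B. The Best Constant Penalty

Fix $\nu,H,\mu$, a constant $L\ge4\mu$, and $D,\Lambda>0$. Let $\mathcal E_k(\rho)$ be the supremum of $e_k$ over all problems that satisfy Assumption 1 and satisfy (2) globally, and all initial points with $|z^0-x^*|\le D$ and $\|\lambda^0-\lambda^*\|\le\Lambda$.

**Theorem 4.** *As $k\to\infty$,*
$$\inf_{\rho>0}\mathcal E_k(\rho)=\Theta\Big(k^{-\frac{(1+\nu)(3+\nu)}{2(1-\nu)}}(\log k)^{\frac{1+\nu}{1-\nu}}\Big).$$
*This order is attained by $\rho=c_0\mu k/\log k$, where $c_0>0$ depends only on $\nu$. With the same penalty, the cost errors in Theorem 1(b) and (c) are $O\big((k^{-2}\log k)^{\frac{1+\nu}{1-\nu}}\big)$.*

**Remark 3.** For $\nu=0$, the optimally tuned last iterate needs $\tilde\Theta(\epsilon^{-2/3})$ steps to guarantee cost error $\epsilon$. Local strong convexity reduces this to $\tilde O(\epsilon^{-1/2})$. So does reporting $\hat z$, which each node can compute from values it already holds.

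## V. Convergence Analysis

Unless stated otherwise, Assumptions 1 and 2 hold and $\rho\ge\mu$.

We first normalize. Translate so that $x^*=0$, and replace $F$, $g$ and $\lambda^k$ by
$$\frac{F-F(0)+\langle\lambda^*,\cdot\rangle}{\rho},\qquad \frac{g-g(0)-\langle\lambda^*,\cdot\rangle}{\rho},\qquad \frac{\lambda^k-\lambda^*}{\rho}.$$
The penalty becomes $1$, and $H,L,\mu,e_k$ are divided by $\rho$. The primal iterates and $T,r_k,\Delta_k,R_k,\delta_k$ do not change. Now $F$ and $g$ are nonnegative and vanish at $0$, so $F^*,g^*\ge0$. Also $\mu\le1$ and $T=(L+1)/\mu$.

### A. Basic Relations

Put
$$w^k=z^k+\lambda^k,\qquad d^k=X^{k+1}-z^k,\qquad h^k=-\lambda^k-d^k.$$
Then $R_k=\|w^k\|$ and $\delta_k=\|d^k\|$. By (1), $h^k\in\partial F(X^{k+1})$ and
$$w^{k+1}=w^k+d^k=z^k-h^k.\tag{4}$$
Define the nonnegative numbers
$$V_k=F(X^{k+1})+g(z^k),\qquad W_k=F^*(h^k)+g^*(\lambda^k),\qquad S_k=V_k+W_k.$$
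For any two times $j$ and $l$, the Fenchel–Young inequality gives
$$\langle h^j,d^l\rangle-\langle d^j,z^l\rangle=\langle h^j,X^{l+1}\rangle+\langle\lambda^j,z^l\rangle\le V_l+W_j,\tag{5}$$
with equality for $l=j$. We will use (5) with $l\le j$ to control the distance, and with $l=j+1$ to control the residual.

The equality case and (4) give
$$S_k=\langle h^k-z^k,d^k\rangle=-\langle w^{k+1},d^k\rangle,\qquad R_k^2=R_{k+1}^2+\delta_k^2+2S_k.\tag{6}$$
Write $\mathsf Du^k=u^{k+1}-u^k$. The differences satisfy the same linear relations as the iterates, and $\mathsf Dw^k=d^k$. The same calculation therefore gives
$$\delta_k^2=\delta_{k+1}^2+\|\mathsf Dd^k\|^2+2\langle\mathsf Dh^k,\mathsf DX^{k+1}\rangle+2\langle\mathsf D\lambda^k,\mathsf Dz^k\rangle.\tag{7}$$
Both inner products are nonnegative, because subdifferentials are monotone. We recover the known facts [10] that $R_k$ and $\delta_k$ are nonincreasing and that
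$$\delta_{k+N}\le R_k/\sqrt{N+1}.\tag{8}$$
Since $\langle\lambda^k,z^k\rangle\ge0$ and $\langle h^k,X^{k+1}\rangle\ge0$, we also have
$$\|z^k\|\le R_k,\qquad \|X^{k+1}\|\le\|X^{k+1}+h^k\|=\|z^k-\lambda^k\|\le R_k.$$

By the Minkowski and Jensen inequalities, (2) holds for $\partial F$ in the norm $\|\cdot\|$ on the ball of radius $2R_0$. Since $0\in\partial F(0)$, on this ball
$$F(Y)\le\|Y\|\,\omega(\|Y\|).\tag{9}$$
Finally, take $h'\in\partial F(z^k)$. Convexity and (6) give
$$e_k\le V_k-\langle h',d^k\rangle\le\langle h^k-h'-z^k,d^k\rangle,$$
and hence
$$\tfrac\mu2\|z^k\|^2\le e_k\le\delta_k\big(R_k+\omega(\delta_k)\big).\tag{10}$$

### B. Contraction of the Distance

Set $N_0=3600T$. Every $N\ge N_0$ satisfies $\mu N\ge3600$ and $L\le\mu N/3600\le N/3600$.

**Proposition 1.** *For all $k\ge0$ and all integers $N\ge N_0$,*
$$R_{k+N}\le\max\big\{0.7R_k,\ N(3600H/N)^a\big\}.$$

*Proof.* Write $R=R_k$. By monotonicity we may assume $R>N(3600H/N)^a$. Put $t=30R/N\le R$. Then $t^{1-\nu}\ge3600H/N$, so
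$$\omega(t)\le Nt/1800=R/60.$$
Sums below run over $k,\dots,k+N-1$. Let $\bar z,\bar X,\bar d,\eta$ be the means of $z^j,X^{j+1},d^j,\|h^j\|$ over this range. By (6),
$$\sum_jS_j\le\tfrac12(R^2-R_{k+N}^2).$$

Sum (5) over the pairs $l\le j$ in the range. By (4) the sums of the vectors $d$ telescope, and we obtain
$$\sum_j\langle h^j,w^{j+1}-w^k\rangle+\sum_j\langle z^j,w^j-w^{k+N}\rangle\le\frac N2(R^2-R_{k+N}^2).$$
By (4) and (6),
$$\langle z^j,w^j\rangle=R_{j+1}^2+S_j+\langle h^j,w^j\rangle\ge R_{k+N}^2-R\|h^j\|.$$
Together with $\|w^{j+1}-w^k\|\le2R$, this yields
$$3R_{k+N}^2\le R^2+2R\|\bar z\|+6R\eta.\tag{11}$$

To bound $\eta$, apply Fenchel–Young and (9) at $Y=th^j/\|h^j\|$ when $h^j\ne0$. This gives $t\|h^j\|\le W_j+t\omega(t)$, which also holds when $h^j=0$. Thus
$$\eta\le\frac{R^2}{2Nt}+\omega(t)\le\frac R{30}.$$

To bound $\bar z$, note that $\bar z/2$ is the midpoint of $\bar X$ and $-\bar d$, and that $\|\bar d\|\le2R/N\le t$. Strong convexity of $f$, convexity of $F$ and $g$, and (9) give
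$$\frac\mu8\|\bar z\|^2\le(F+g)(\bar z/2)\le\frac{F(\bar X)+g(\bar z)+F(-\bar d)}2\le\frac{R^2}{4N}+\frac{R^2}{60N}.$$
Hence $\|\bar z\|\le R/10$. Now (11) gives $3R_{k+N}^2\le1.4R^2$, so $R_{k+N}\le0.7R$. ∎

### C. Contraction of the Residual

**Proposition 2.** *For all $k\ge0$ and all integers $N\ge N_0$,*
$$\delta_{k+N}\le\max\Big\{0.7\delta_k,\ \frac{150R_k}{\mu N}+\Big(\frac{150H}{\mu N}\Big)^a\Big\}.\tag{12}$$
*If each of $f_1,\dots,f_n$ is $\mu$-strongly convex, then also*
$$\delta_{k+N}\le\max\{0.7\delta_k,\ 10R_k/N\}.\tag{13}$$

*Proof.* Take (5) with $l=j+1$ and subtract its equality case at time $j+1$. This gives
$$W_{j+1}-W_j\le\langle\mathsf Dh^j,d^{j+1}\rangle-\langle\mathsf Dd^j,z^{j+1}\rangle.$$
By (4), $\mathsf Dh^j=\mathsf Dz^j-d^{j+1}$. Therefore
$$\delta_{j+1}^2\le W_j-W_{j+1}+Q_j,\qquad Q_j:=\langle z^{j+1},d^j\rangle-\langle z^j,d^{j+1}\rangle.\tag{14}$$
Direct expansion, using $X^{j+1}=z^j+d^j$ in the second line, gives two expressions for $Q_j$:
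$$Q_j=\langle z^{j+1},d^{j+1}\rangle-\langle z^j,d^j\rangle-\langle z^j+z^{j+1},\mathsf Dd^j\rangle,\tag{15}$$
$$Q_j=\langle X^{j+1},d^j\rangle-\langle X^{j+2},d^{j+1}\rangle+\langle\mathsf DX^{j+1},d^j+d^{j+1}\rangle.\tag{16}$$
Sum (14) over $k\le j<k+N$. By (6), $W_k\le S_k\le R_k\delta_k$. With either expression for $Q_j$, the telescoping terms therefore contribute at most $3R_k\delta_k$.

Use (15) first. By (7), $\sum_j\|\mathsf Dd^j\|^2\le\delta_k^2$. With $Z=\sup_{j\ge k}\|z^j\|$, Cauchy–Schwarz gives
$$N\delta_{k+N}^2\le3R_k\delta_k+2\sqrt N\,Z\delta_k.\tag{17}$$
We may assume that $\delta_k$ exceeds the second entry of the maximum in (12). Then each of $R_k$, $H\delta_k^\nu$ and $L\delta_k$ is at most $\mu N\delta_k/150$. By (10) and monotonicity, $Z\le\sqrt N\delta_k/5$. Now (17) gives $\delta_{k+N}^2\le(\frac1{50}+\frac25)\delta_k^2$, which proves (12).

If the local costs are $\mu$-strongly convex, (7) gives $\sum_j\|\mathsf DX^{j+1}\|^2\le\delta_k^2/(2\mu)$. Using (16), we get
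$$N\delta_{k+N}^2\le3R_k\delta_k+\sqrt{2N/\mu}\,\delta_k^2.$$
When $\delta_k>10R_k/N$, the right side is at most $0.33N\delta_k^2$. This proves (13). ∎

### D. Proofs of the Upper Bounds

Windows of unequal lengths let us iterate these estimates without losing a logarithm.

**Proposition 3.** *Let $(u_k)$ be nonnegative and nonincreasing. Let $\varphi\ge0$ be nonincreasing on $(0,\infty)$, with $t^a\varphi(t)$ nondecreasing. Suppose that $u_{k+N}\le\max\{0.7u_k,\varphi(N)\}$ for all $k\ge0$ and all integers $N\ge N_0$. Then, for $k\ge1$,*
$$u_k\le2e^{-k/(12N_0)}u_0+C\varphi(k).$$

*Proof.* Put $J=\lfloor k/(4N_0)\rfloor$ and $N_j=\lceil N_0+k/(4j^2)\rceil$. Then $\sum_{j=1}^JN_j\le k/2+\pi^2k/24\le k$. Apply the hypothesis to consecutive windows of lengths $N_J,\dots,N_1$. Since $\varphi(N_j)\le(4j^2)^a\varphi(k)$, we obtain
$$u_k\le0.7^Ju_0+\varphi(k)\sup_{j\ge1}0.7^{j-1}(4j^2)^a.$$
The supremum is finite, and $0.7^J\le2e^{-k/(12N_0)}$. ∎

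*Proof of Theorem 1.* Write $r=r_k$ and $m=\lfloor k/2\rfloor$. If the constant in (3) is large enough, then $k\ge2T$, $m\ge k/3$ and $e^{-m/(12N_0)}R_0\le r$. Propositions 1 and 3 give
$$R_m\le Ckr=CHr^\nu.\tag{18}$$
Note that $r\le\Delta_k$. For $s\in[r,\Delta_k]$ we have $Ls\le\mu ks\le Hs^\nu$, and consequently
$$R_m+\omega(Cs)\le CHs^\nu.\tag{19}$$

(a) By (8) and (18), $\delta_k\le C\sqrt k\,r$. Next apply Proposition 3 to $u_j=\delta_{m+j}$, using (12), $R_{m+j}\le R_m$ and $\delta_m\le R_0$. This gives
$$\delta_k\le C\Big(r+\frac{R_m}{\mu k}+\Big(\frac H{\mu k}\Big)^a\Big)\le C\Big(\frac H{\mu k}\Big)^a,$$
because $r\le r/\mu\le r/\mu^a=(H/(\mu k))^a$. Thus $\delta_k\le C\Delta_k$.

The bound on $e_k$ follows from (10) and (19) with $s=\Delta_k$. For the distance, we have both $\|z^k\|\le R_m\le Ckr$ and
$$\|z^k\|^2\le\frac{2e_k}\mu\le Ck\Big(\frac H{\mu k}\Big)^{2a}.$$
Together these give $\|z^k\|\le C\sqrt k\,\Delta_k$.

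(b) Using (13) in place of (12) gives $\delta_k\le C(r+R_m/k)\le Cr$. Apply (10) and (19) with $s=r$.

(c) Let $\hat X$ and $\hat d$ be the means of $X^{j+1}$ and $d^j$ over $m\le j<k$. Then $\hat z=\hat X-\hat d$, $\|\hat d\|\le4R_m/k\le Cr$, and $\|\hat X\pm\hat d\|\le2R_0$. For $h^\pm\in\partial F(\hat X\pm\hat d)$, convexity gives
$$F(\hat X\pm\hat d)\le F(\hat X)\pm\langle h^\pm,\hat d\rangle.$$
Add the two inequalities and use $F,g\ge0$ to obtain
$$(F+g)(\hat z)\le2\big(F(\hat X)+g(\hat z)\big)+\|\hat d\|\,\omega(2\|\hat d\|).$$
By convexity and (6), the first term is at most $2R_m^2/k$. By (18) and (19), both terms are at most $CHr^{1+\nu}$. ∎

*Proof of Theorem 3(a), (b).* Return to the original units and replace $\mu$ by $\min\{\mu,\rho\}$. Condition (3) holds for all large $k$, since its right side grows logarithmically. Theorem 1(a) then gives (b), and the case $\nu=0$ gives the first statement of (a).

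Suppose that the gradients are continuous. They are bounded and uniformly continuous on the ball in Assumption 2. Hence, for *every* $H>0$, that assumption holds with $\nu=0$ and some finite $L$. The constant in Theorem 1 does not depend on $L$, so
$$\limsup_k k\delta_k\le\frac{CH}\mu,\qquad \limsup_k\sqrt k\,\|X^k-x^*\|\le\frac{CH}\mu,\qquad \limsup_k ke_k\le\frac{CH^2}\mu.$$
Letting $H\downarrow0$ completes the proof. ∎

## VI. Examples

We work in the original units. Both constructions have $n=p=2$, $f_0=0$ and $f_2(\xi,y)=f_1(-\xi,y)$, with $x^*=0$ and $\lambda^*=0$. By symmetry, (1) preserves the form
$$z^j=(0,y_j),\qquad \lambda_1^j=-\lambda_2^j=-\rho(u_j,0).$$
With $v_j=(u_j,y_j)$, the iteration reduces to
$$x_1^{j+1}=(u_j-u_{j+1},\,y_{j+1})=\operatorname*{argmin}_x\ f_1(x)+\tfrac\rho2|x-v_j|^2.\tag{20}$$
Moreover, $R_j=|v_j|$ and $\delta_j=|v_{j+1}-v_j|$.

### A. Two Nearly Parallel Valleys

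Each node will move along a narrow, flat valley of its own cost. We add curvature that makes the sum strongly convex everywhere but is never met by that node's iterates.

*Proof of Theorem 2.* The hypothesis on $\sigma$ says that
$$\mu k\sigma^{1-\nu}\le H/40,\qquad \rho k(\sigma/\sqrt k)^{1-\nu}\le H/40.\tag{21}$$
Put $s=1/\sqrt{2k}$, $c=\sqrt{1-s^2}$, $b=(c,s)$ and $m=H\sigma^{\nu-1}/16$. By (21), $m\ge2\mu k$.

Let $\psi_\ell$ be the Huber function, with $\psi_\ell(0)=0$ and $\psi_\ell'(t)=\max\{-\ell,\min\{t,\ell\}\}$. Put $E=2\mu k\sigma^2$, and define $\zeta$ by $\zeta(0)=0$ and $\zeta'(q)=\min\{1,\max\{0,q/E-1\}\}$. Set
$$q_\pm(x)=\mu\big(|x|^2\pm k\sigma\,b^{\mathsf T}x\big),$$
$$f_1(x)=4\rho k\,\psi_{\sigma/\sqrt k}(b^{\mathsf T}x)+m\,\psi_{4\sigma}(b^{\mathsf T}x)+\zeta(q_+(x))+\zeta(q_-(x)).$$
All four terms are convex and nonnegative, and they vanish at $0$.

*Regularity.* Let $B_\pm=(\zeta'(q_\pm)-1)\nabla q_\pm$. The last two terms of $f_1$ have total gradient $4\mu x+B_++B_-$. The field $B_\pm$ vanishes where $q_\pm\ge2E$. Elsewhere,
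$$|\nabla q_\pm|^2=(\mu k\sigma)^2+4\mu q_\pm\le9(\mu k\sigma)^2.$$
Thus $|B_\pm|\le3\mu k\sigma$, and $B_\pm$ has Lipschitz constant at most $9(\mu k\sigma)^2/E+2\mu\le6\mu k$.

Using $\min\{t,\ell\}\le\ell^{1-\nu}t^\nu$, we find that $\nabla f_1(x)-4\mu x$ is $\nu$-Hölder with constant at most
$$8\rho k(\sigma/\sqrt k)^{1-\nu}+8m\sigma^{1-\nu}+12\mu k\sigma^{1-\nu}\le H.$$
So (2) holds globally for $f_1$, and by reflection for $f_2$.

*Strong convexity of the sum.* Let $b'=(-c,s)$. The gradient of $f=(f_1+f_2)/2$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. Where $|b^{\mathsf T}x|$ and $|b'^{\mathsf T}x|$ are both less than $4\sigma$,
$$\nabla^2f\succeq\tfrac m2(bb^{\mathsf T}+b'b'^{\mathsf T})=m\operatorname{diag}(c^2,s^2)\succeq\mu I.$$
Where $|b^{\mathsf T}x|>4\sigma$, one of $q_\pm$ exceeds $2E$. The corresponding term of $f_1$ has Hessian $2\mu I$, so again $\nabla^2f\succeq\mu I$. The same argument applies to $b'$ and $f_2$.

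*The trajectory.* Put $M=4\rho k+m$ and $\beta=M/(M+\rho)$, so that $1-\beta\le1/(4k)$. For the quadratic cost $\frac M2(b^{\mathsf T}x)^2$, the minimizer in (20) is $x=v_j-\beta(b^{\mathsf T}v_j)b$. This gives $v_{j+1}=Av_j$, where
$$A=\beta A_0+(1-\beta)\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad A_0=c\begin{pmatrix}c&s\\-s&c\end{pmatrix}.$$
In operator norm, $\|A\|\le1$ and $\|A-A_0\|=1-\beta$.

If $|v_0|=\sqrt k\,\sigma$, all these minimizers satisfy $|x|\le\sqrt k\,\sigma$ and $|b^{\mathsf T}x|\le\sigma/(4\sqrt k)$. Hence $q_\pm(x)<E$, and $f_1$ equals the quadratic cost near each of them. By convexity, $v_{j+1}=Av_j$ is also the true iteration.

The matrix $A_0$ is $c$ times a rotation. Choose the direction of $v_0$ so that $A_0^kv_0=(0,c^k\sqrt k\,\sigma)$. Bernoulli's inequality gives $c^k\ge3/4$, while $\|A^k-A_0^k\|\le k(1-\beta)\le1/4$. Therefore
$$\sqrt k\,\sigma/2\le y_k\le\sqrt k\,\sigma.$$
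Since $|(A_0-I)v|=s|v|$ for all $v$, it follows that
$$\delta_k\ge\Big(s-\frac1{4k}\Big)|v_k|\ge\frac\sigma4,\qquad e_k\ge m\,\psi_{4\sigma}(sy_k)\ge\frac{m\sigma^2}{16}=\frac{H\sigma^{1+\nu}}{256}.\qquad∎$$

*Proof of Theorem 4.* Put $\theta_k=\sqrt k\,(k^{-2}\log k)^a$. The claimed order is $\theta_k^{1+\nu}$.

For the upper bound, take $\rho=c_0\mu k/\log k$ with $c_0=1/(6aC)$, where $C$ is the constant in (3). For large $k$ we have $\rho\ge\mu$, $R_0\le D+\Lambda/\mu$ and $\log(2+R_0/r_k)\le3a\log k$. Hence (3) holds uniformly over the class for large $k$. Theorem 1 gives all the stated upper bounds.

For the lower bound, suppose first that $\rho\ge2\mu k/\log k$. Take $f_0=0$, $f_i(x)=\frac\mu2|x|^2$, $\lambda^0=0$ and $|z^0|=D$. Then $z^k=(1+\mu/\rho)^{-k}z^0$, so $e_k\ge\mu D^2/(2k)$. This exceeds $\theta_k^{1+\nu}$ for large $k$.

If $\rho<2\mu k/\log k$, apply Theorem 2 with $\sigma=c_1\theta_k$, where $c_1>0$ is small and independent of $k$ and $\rho$. For large $k$ we have $\sigma\le40^{-a}\Delta_k$ throughout this range of penalties, because $\theta_k=o(k^{-a})$. Moreover, $R_0\le c_1(\log k)/k\le D$ and $\rho R_0\le2\mu c_1\le\Lambda$. The initial point is therefore admissible, and $e_k\ge H(c_1\theta_k)^{1+\nu}/256$. ∎

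### B. A Fixed Differentiable Problem

Here a slowly converging multiplier in the first coordinate holds the second coordinate away from the solution.

*Proof of Theorem 3(c).* Put $\gamma=(1+\nu)/2$. Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$. Define
$$P(\xi,y)=|\xi|^{2\gamma}\chi(y/|\xi|^\gamma)\quad(\xi\ne0),\qquad P(0,y)=0.$$
Differentiation gives a constant $K\ge1$ such that, for $\xi\ne0$,
$$|P_\xi|\le K|\xi|^\nu,\quad |P_y|\le K|\xi|^\gamma,\quad |P_{\xi\xi}|\le K|\xi|^{\nu-1},\quad |P_{\xi y}|\le K|\xi|^{\gamma-1},\quad |P_{yy}|\le K.$$
Since also $P=O(|\xi|^{1+\nu})$, the function $P$ is continuously differentiable on $\mathbb R^2$. With $\varepsilon=\nu/(4K)$, let
$$f_1=f_2=\phi,\qquad \phi(\xi,y)=\frac{|\xi|^{1+\nu}}{1+\nu}+\frac{\xi^2+y^2}2-\varepsilon P(\xi,y).$$

*The assumptions hold.* Off the line $\xi=0$ we have $\nabla^2P\preceq2K\operatorname{diag}(|\xi|^{\nu-1},1)$, and hence $\nabla^2\phi\succeq I/2$. The gradient is continuous across that line, so $\phi$ is $\frac12$-strongly convex. Its minimizer is $0$.

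A horizontal displacement of length $t$ changes $\nabla P$ by $O(t^\nu+t^\gamma)$, by integration of the bounds above. A vertical displacement changes $P_y$ by at most $Kt$, and changes $P_\xi$ by at most
$$K\min\{2|\xi|^\nu,\ |\xi|^{\gamma-1}t\}\le2K(t^\nu+t^\gamma).$$
Since $t^\gamma\le t^\nu+t$, condition (2) holds globally for some $H$ and $L$.

*The trajectory.* Start from $z^0=0$ and $\lambda_1^0=-\lambda_2^0=-(1,0)$, so that $\rho u_0=1$. Write $x_1^j=(\xi_j,y_j)$. By (20),
$$u_j-u_{j+1}=\xi_{j+1},\qquad \nabla\phi(\xi_{j+1},y_{j+1})=\rho\,(u_{j+1},\ y_j-y_{j+1}).$$
We have $\phi_\xi=\xi+\vartheta\operatorname{sign}(\xi)|\xi|^\nu$ with $\vartheta=\vartheta(\xi,y)\in[\frac34,\frac54]$. By induction, $u_j$ is positive and decreasing, and for $j\ge1$,
$$0<\xi_j\le1,\qquad \tfrac34\xi_j^\nu\le\rho u_j\le\tfrac94\xi_j^\nu.$$
With $\alpha=1/\nu-1$, the mean value theorem gives
$$u_{j+1}^{-\alpha}-u_j^{-\alpha}\le\alpha\,u_{j+1}^{-1/\nu}\xi_{j+1}\le\alpha(4\rho/3)^{1/\nu}.$$
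Hence $u_k=\Omega(k^{-\nu a})$ and $\xi_k=\Omega(k^{-a})$.

For $\xi>0$, the map $y\mapsto\rho y+\phi_y(\xi,y)$ is strictly increasing and vanishes at $y=\varepsilon\xi^\gamma/(1+\rho)$. At $(\xi_{j+1},y_{j+1})$ its value is $\rho y_j$. Starting from $y_0=0$, induction gives
$$y_k\ge\frac{\varepsilon\,\xi_k^\gamma}{1+\rho}=\Omega\big(k^{-\frac{1+\nu}{2(1-\nu)}}\big).$$
Finally, $\delta_k\ge\xi_{k+1}$, $\|X^k\|\ge y_k$ and $e_k=y_k^2/2$. These match the three upper bounds in part (b). ∎

## VII. Conclusions and Future Directions

### A. Conclusions

When the local costs are finite and convex and their sum is strongly convex, ADMM with exact averaging has last-iterate cost error $O(1/k)$ for every penalty. Continuous differentiability improves this to $o(1/k)$, but gives no better exponent. The lack of local strong convexity matters at large penalties, where it permits weakly damped oscillations. For nonsmooth costs, these oscillations limit the best constant penalty to the order $k^{-3/2}\log k$.

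### B. Future Directions

We have not optimized the constants or determined whether the transient in (3) is the shortest possible. The penalty in Theorem 4 depends on $\mu$ and on the horizon. It remains open whether penalties chosen from local information can give the last iterate the faster rate of Theorem 1(c).
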